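# Percolation Determines the Sample Complexity of Distributionally Robust Offline Reinforcement Learning in Factored MDPs: Local Coverage and a Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of robust offline reinforcement learning in factored MDPs whose $d$ state variables may each be perturbed by $\rho$ in total variation. Run site percolation with parameter $1-\rho$ on the dependency graph, unrolled in time, and let $M(t)$ be the largest expected value of $\min\{1,t\cdot\text{cluster size}\}$. On *every* graph of bounded in-degree, the minimax suboptimality from $n$ trajectories is $M(\sqrt{C/n})$ up to logarithmic factors. The coefficient $C$ measures only how well the data cover the inputs of each single variable. By contrast, we show that the global coverage coefficient in the existing guarantee is at least $(1+\rho^2)^d$.

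For in-degree $k$, the formula gives a sharp transition at $\rho=1-1/k$. Above this radius the rate is $n^{-1/2}$, with no dependence on the dimension or the horizon. At this radius it is $n^{-1/4}$. Below it, order $d^{2+2\log_k(1-\rho)}$ trajectories can be necessary. For small $\rho$ this is nearly the square of what standard reinforcement learning needs, reversing the comparison known for tabular problems. On decomposable graphs, the same radius separates linear-time approximate planning from NP-hardness.

## 1 Introduction

Offline reinforcement learning (RL) computes a policy from logged trajectories. The logs often come from a simulator or an older system, so the deployed policy faces different dynamics. Robust Markov decision processes (RMDPs) address this by scoring a policy under the worst dynamics near the nominal ones (Iyengar, 2005; Nilim and El Ghaoui, 2005).

For tabular problems with total-variation (TV) robust sets, the cost of robustness is well understood. A radius $\rho$ caps one factor of the effective horizon at $1/\rho$, and discounted robust RL with a generative model is never harder than standard RL (Shi et al., 2023).

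Blanchet et al. (2023) took robust offline RL to large state spaces through the *double pessimism* principle. One of their central models is the robust factored MDP. Its state has $d$ coordinates, each depending on a few others, and each coordinate's transition can be perturbed. Their bound is polynomial in $d$ except for a *robust partial coverage coefficient*. However, small perturbations of all coordinates make the state distribution nearly singular to the data, and this coefficient is exponential in $d$ for every dataset distribution (Proposition 3.4). Two questions therefore remain:

> **Q1:** *Can robust policies be learned in high dimension, where no dataset covers the perturbed environments?*
>
> **Q2:** *In high dimension, does robustness make learning easier or harder, and what decides this?*

### 1.1 Our Contributions

- **A guarantee under local coverage.** A doubly pessimistic algorithm succeeds when the data cover only the *inputs of each single coordinate* under the optimal robust policy (Theorem 3.5). We assume no mixing or weak interaction, and the optimal policy may depend on the whole state.

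- **The minimax rate on every graph.** For TV robust sets, the minimax suboptimality equals a percolation functional of the graph, up to logarithms (Theorem 4.2). The expected cluster size takes the place of the tabular effective horizon.

- **A sharp statistical and computational transition.** Table 1 shows the consequences for in-degree $k$ (Corollary 4.3 and Theorem 5.2). The statistical threshold persists when there are only two actions in total (Proposition 6.1).

| Radius | Minimax suboptimality on the worst graph | Planning on decomposable graphs |
|---|---|---|
| $\rho>1-1/k$ | $\tilde\Theta(n^{-1/2})$, free of dimension and horizon | linear time |
| $\rho=1-1/k$ | $\tilde\Theta(n^{-1/4})$ | linear time |
| $\rho<1-1/k$ | $\Omega(1)$ until $n\gtrsim d^{2+2\log_k(1-\rho)}$ | NP-hard |

*Table 1: The three phases, for constant coverage and fixed planning accuracy.*

### 1.2 Related Works

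**Robust RL.** Tight tabular bounds include those of Shi et al. (2023) and, for average reward, Yang et al. (2026). Our model and the double pessimism principle come from Blanchet et al. (2023), who give no lower bounds. Delgado et al. (2011) and Schnitzer et al. (2025) develop solvers for factored MDPs with product uncertainty sets. The latter also use such sets as confidence regions for an unknown nominal model. We know of no earlier polynomial guarantee under partial coverage, or minimax rate, for the robust factored objective.

**Factored and networked MDPs.** Learning in factored MDPs goes back to Kearns and Koller (1999). Uehara and Sun (2022) use factor-wise coverage in standard offline RL, and our coverage condition is its robust analogue. Dimension-free results for networked systems rely on discounting or on Dobrushin-type conditions on the dynamics and policy (Qu et al., 2020; Alfano and Rebeschini, 2021; Chakraborty et al., 2026). Here the decay of influence comes from the robust objective itself.

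**Percolation methods.** Our coupling adapts disagreement percolation (van den Berg and Maes, 1994) to a game between a policy and an adversary. Related bounds control information flow in noisy circuits (Evans and Schulman, 1999; Polyanskiy and Wu, 2017). Up to constants, $M$ is the magnetization of Aizenman and Barsky (1987). We also use the tree-graph argument of Aizenman and Newman (1984).

### 1.3 Notations

We write $[d]=\{1,\dots,d\}$, $\Delta(\mathcal O)$ for the distributions on $\mathcal O$, and $D_{\rm TV}$ for half the $\ell_1$ distance. In Section 4 and afterwards, $c,c'>0$ depend only on $\rho$ and $k$ and may change between occurrences.

We use two facts about independent bits (Grimmett, 1999, Chapter 2). *Harris's inequality* says that decreasing events are positively correlated. The *BK inequality* says that the probability that several increasing events are witnessed by disjoint sets of bits is at most the product of their probabilities.

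## 2 Preliminaries on Robust Factored MDPs

### 2.1 The Model

The state space is $\mathcal O^d$ with $2\le m=|\mathcal O|<\infty$. The action set $\mathcal A$ is finite, and the initial state $s_0$ is fixed. At step $h\in[H]$ the agent sees $s_{h-1}$, plays $a_h$, moves to $s_h$, and earns $R_h(a_h,s_h)$.

A pair $v=(h,i)\in[H]\times[d]$ is a *site* in *layer* $h$, and $s_v=s_h[i]$. There are $N=dH$ sites. Each has a set $\mathrm{pa}(v)$ of parents in the previous layer, empty when $h=1$. This defines the dependency graph $G$.

The *context* of $v$ is $x_v(s,a)=(s[\mathrm{pa}(v)],\alpha_v(a))$, where $\alpha_v$ is a known map. It takes at most $K$ values. Blanchet et al. (2023) take $\alpha_v(a)=a$, while $\alpha_v(a)=a[i]$ describes networked control. Under the nominal model, the sites of a layer are drawn independently from $P_v^\star(\cdot|x_v)$.

**Robust value functions.** A *system* $\Psi$ is a family of nonempty compact sets $\Psi_v(x)\subseteq\Delta(\mathcal O)$. A *$\Psi$-kernel* assigns to every $(h,s,a)$ a product law $\bigotimes_vQ_v$ over layer $h$, with $Q_v\in\Psi_v(x_v(s,a))$. Define
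$$
(\mathcal T_{h,\Psi}V)(s,a)=\min_{Q_v\in\Psi_v(x_v(s,a))}\mathbb E_{s'\sim\otimes_vQ_v}\big[R_h(a,s')+V(s')\big].
$$
Starting from zero at step $H$, set
$$
V^\pi_{h-1,\Psi}(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}(\mathcal T_{h,\Psi}V^\pi_{h,\Psi})(s,a),\qquad V^\star_{h-1,\Psi}(s)=\max_a(\mathcal T_{h,\Psi}V^\star_{h,\Psi})(s,a).\tag{1}
$$
Then $V^\pi_{0,\Psi}(s_0)$ is the least expected return of the Markov policy $\pi$ over $\Psi$-kernels (Iyengar, 2005).

The true system is $\Phi^\star_v(x)=\Phi(P^\star_v(\cdot|x))$ for a known map $\Phi$.

**Assumption 2.1 (Robust sets).** For some $p\in(0,1]$, we have $pP+(1-p)Q\in\Phi(P)$ for all $P,Q\in\Delta(\mathcal O)$.

The TV ball $\Phi(P)=\{Q:D_{\rm TV}(Q,P)\le\rho\}$ satisfies this with $p=1-\rho$.

**Assumption 2.2 (Rewards).** The total reward lies in $[0,1]$. There are weights $w_v\ge0$ with $\sum_vw_v\le1$ such that
$$|R_h(a,s)-R_h(a,s')|\le\sum_iw_{(h,i)}\mathbf 1\{s[i]\ne s'[i]\}.$$

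Examples are an average of per-site rewards and a reward paid at a single site.

### 2.2 Robust Offline RL

The learner knows everything about the model except $P^\star$. It receives $n$ independent nominal trajectories from a behavior policy, which may depend on the history. Let $\mu_v$ be the law of the context of $v$ in the data. The loss of a policy is
$$\mathrm{SubOpt}(\hat\pi)=V^\star_{0,\Phi^\star}(s_0)-V^{\hat\pi}_{0,\Phi^\star}(s_0).$$

### 2.3 Percolation on the Dependency Graph

Declare each site *open* independently with probability $p$. The *backward cluster* $\mathcal B_u$ consists of the sites $v$ having a directed path to $u$ on which every site other than $v$ is open. In particular $u\in\mathcal B_u$. Define
$$
M(t)=\max_u\mathbb E\min\{1,t|\mathcal B_u|\},\qquad \chi_u=\mathbb E|\mathcal B_u|,\qquad\chi=\max_u\chi_u .
$$
The function $M$ is nondecreasing and subadditive. It satisfies $\min\{1,t\}\le M(t)\le\chi t$, and $M(\lambda t)\le\lambda M(t)$ for $\lambda\ge1$.

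For a tabular TV-robust problem ($d=1$), $\chi=\sum_{j<H}(1-\rho)^j\asymp\min\{H,1/\rho\}$.

## 3 Offline RL in Robust Factored MDPs: Generic Algorithm and Unified Theory

### 3.1 Algorithm Framework

We apply double pessimism separately to each context of each site.

> **Algorithm 1 (Local double pessimism).**
> 1. *Model estimation.* Build a nonempty confidence set $\widehat{\mathcal P}_v(x)\subseteq\Delta(\mathcal O)$ for each site $v$ and context $x$.
> 2. *Policy optimization.* Let $\widehat\Psi_v(x)$ be the closure of $\bigcup_{P\in\widehat{\mathcal P}_v(x)}\Phi(P)$. Output the greedy policy $\hat\pi$ for $V^\star_{\cdot,\widehat\Psi}$ in (1).

### 3.2 Unified Theoretical Analysis

The amount by which the estimated set exceeds the true one is
$$e_v(x)=\max_{Q'\in\widehat\Psi_v(x)}\ \min_{Q\in\Phi_v^\star(x)}D_{\rm TV}(Q,Q').\tag{2}$$

**Condition 3.1 (Accuracy).** For each site $v$, with probability at least $1-\beta$, $P_v^\star(\cdot|x)\in\widehat{\mathcal P}_v(x)$ for all $x$.

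**Condition 3.2 (Estimation error).** For each site $v$, $\mathbb E\sum_x\mu_v(x)e_v(x)^2\le\mathrm{Err}$.

Condition 3.1 does not ask that all sites be accurate at once. This is what avoids a factor $\log N$.

Let $d_v^{\pi,Q}$ be the law of the context of $v$ under policy $\pi$ and kernel $Q$.

**Assumption 3.3 (Robust local coverage).** Some optimal robust policy $\pi^\star$ satisfies $\sum_xd_v^{\pi^\star,Q}(x)^2/\mu_v(x)\le C$ for all sites $v$ and all $\Phi^\star$-kernels $Q$.

The coefficient $C^\star$ of Blanchet et al. (2023) is the same expression with the whole state-action pair in place of the context. By data processing, Assumption 3.3 holds with $C=C^\star$. The local coefficient can be a constant, as it is in all our hard instances. The global one cannot.

**Proposition 3.4 (Global coverage is exponential).** For TV balls of radius $\rho\le 1$, $H\ge2$ and deterministic $\pi^\star$, every model and every behavior policy have $C^\star\ge(1+\rho^2)^d$.

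**Theorem 3.5 (Suboptimality of Algorithm 1).** Under Assumptions 2.1, 2.2 and 3.3 and Conditions 3.1 and 3.2,
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le2M\big(\sqrt{C\cdot\mathrm{Err}}\big)+\beta\chi .$$

Both results are proved in Appendix A. For the theorem, we run the true and estimated systems with the same actions, chosen by $\pi^\star$ from the true system's state. Estimation errors create disagreements between the two states. The true system's adversary can use its budget to copy the other state, so a disagreement spreads only through open sites.

## 4 Minimax Rates for Total-Variation Robust Sets

From now on $\Phi$ is the TV ball of radius $\rho\in(0,1)$, and $p=1-\rho$.

### 4.1 Model Estimation

Let $\iota=m+\log(K\chi n)$. If context $x$ occurs $j\ge1$ times at site $v$, let $\widehat{\mathcal P}_v(x)$ be the TV ball of radius $\sqrt{\iota/(2j)}$ around the empirical law. If $j=0$, let it be $\Delta(\mathcal O)$.

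**Proposition 4.1.** These sets satisfy Conditions 3.1 and 3.2 with $\beta=1/(\chi n)$ and $\mathrm{Err}=4K\iota/n$. Hence, under Assumptions 2.2 and 3.3,
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le3M(\delta_n),\qquad\delta_n=2\sqrt{CK\iota/n}.$$

The proof is in Appendix A.4.

### 4.2 The Rate on Every Graph

Fix $k\ge2$ and a graph $G$ of in-degree at most $k$. Consider all instances on $G$ with $m=2$ and $K\le3\cdot2^k$ that satisfy Assumptions 2.2 and 3.3. Let $\mathfrak R_n(G)$ be the smallest worst-case expected suboptimality that a learner can achieve over them. Put $C_0=3(3/\rho)^k$.

**Theorem 4.2 (Main result).** Let $n\ge C\ge C_0$ and $\varepsilon_n=\sqrt{C/n}$. Every graph $G$ of in-degree at most $k$ satisfies
$$
c\cdot\max\left\{\frac{M(\varepsilon_n)}{\log(2N)},\ \min\{\chi\varepsilon_n,\sqrt{\varepsilon_n}\}\right\}\ \le\ \mathfrak R_n(G)\ \le\ c'\cdot M\Big(\varepsilon_n\sqrt{\log(2\chi n)}\Big).
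$$
The lower bound holds even if the behavior policy is known and $\mu_v(x)\ge1/C$ for all $v,x$.

The upper bound follows from Proposition 4.1, and the lower bound is proved in Appendix B. In the hard instance, each site has two useful actions, with nominal success probabilities $\rho$ and $\rho+pt$. Telling them apart takes order $t^{-2}$ samples. The adversary lowers these probabilities to $0$ and $pt$, and one success anywhere in a cluster earns the reward.

The theorem also gives a dichotomy for any family of graphs of in-degree at most $k$. If $\chi$ is bounded over the family, the worst-case rate is $\tilde\Theta(n^{-1/2})$. Otherwise it is $\Omega(n^{-1/4})$. No exponent in between occurs.

### 4.3 The Phase Transition

The *de Bruijn graph* with $H$ layers has $d=k^{H-1}$. The parents of $(h,i)$ are $(h-1,\,ki+j\bmod d)$ for $0\le j<k$.

**Corollary 4.3 (Three phases).** In the setting of Theorem 4.2:

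1. If $\rho>1-1/k$, every graph satisfies $c\,\varepsilon_n\le\mathfrak R_n(G)\le c'\varepsilon_n\sqrt{\log(2n)}$.
2. If $\rho=1-1/k$, every graph satisfies $\mathfrak R_n(G)\le c'(C\log(2Hn)/n)^{1/4}$. The de Bruijn graph with $H\ge(n/C)^{1/4}$ satisfies $\mathfrak R_n(G)\ge c(C/n)^{1/4}$.
3. If $\rho<1-1/k$, let $\theta=1+\log_k(1-\rho)>0$. The de Bruijn graph satisfies
$$c\min\{1,d^\theta\varepsilon_n\}\le\mathfrak R_n(G)\le c'd^\theta\varepsilon_n\sqrt{\log(2dn)}.$$

For comparison, we record a standard bound for the non-robust problem.

**Proposition 4.4.** If $\Phi(P)=\{P\}$ and $\mu_v(x)\ge1/C$ for all $v,x$, some learner has expected suboptimality at most $\sqrt{2NKmC/n}$.

Both are proved in Appendix C. On the de Bruijn graph, standard RL thus reaches a small accuracy $\epsilon$ with $\tilde O(Cd/\epsilon^2)$ trajectories. With the same coverage, robust RL needs $\tilde\Theta(Cd^{2\theta}/\epsilon^2)$. Robust learning is polynomially harder whenever $\rho<1-k^{-1/2}$, and $2\theta\to2$ as $\rho\to0$.

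## 5 Computational Extension: The Same Threshold for Planning

In this section actions and rewards are local: $\mathcal A=\prod_i\mathcal A_i$, $\alpha_{(h,i)}(a)=a[i]$, and $R_h(a,s)=\sum_ir_{h,i}(a[i],s[i])$. Assumption 2.2 remains in force. The in-degree is at most $k\ge2$, and $m,K$ are constants.

**Definition 5.1.** A graph is *$b$-decomposable* if, for every integer $\ell\ge1$, it comes with a random partition of its sites, samplable in linear time, with two properties. Every block has at most $b^\ell$ sites. Each site has a parent outside its block with probability at most $1/\ell$.

Finite-range lattices are decomposable by randomly shifted cubes.

**Theorem 5.2 (Computational threshold).**

1. Let $\rho\ge1-1/k$, and fix $b$ and $\epsilon>0$. On $b$-decomposable graphs with known $P^\star$, a policy with expected suboptimality at most $\epsilon$ is computable in $O(N)$ arithmetic operations. From data satisfying Assumption 3.3, expected suboptimality $3M(\delta_n)+\epsilon$ is achievable in $O(nN)$ operations.
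2. Let $\rho<1-1/k$. There are $b$ and $\epsilon>0$ for which it is NP-hard to find the first action of an $\epsilon$-optimal deterministic policy on $b$-decomposable graphs. This holds with known $P^\star$ and $m=4$.

The proof is in Appendix D. The policy in part 1 is decentralized, since each site's action depends only on its own block.

## 6 Discussions

### 6.1 Two Global Actions

The lower bound in Theorem 4.2 gives each coordinate its own action. The location of the threshold does not depend on this.

**Proposition 6.1.** Let $\rho<1-1/k$ and $0<\theta'<\theta$. On all sufficiently large de Bruijn graphs, there is a class of instances with $|\mathcal A|=2$ and $\mu_v(x)\ge c$ on which every learner with $n\le d^{\theta'}$ has worst-case expected suboptimality at least a positive constant. This constant depends only on $\rho,k,\theta'$.

The proof is in Appendix E.

### 6.2 Lattices

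Consider boxes in a translation-invariant, finite-range lattice with oriented site percolation threshold $p_c$. If $p<p_c$, then $\chi$ is bounded (Aizenman and Barsky, 1987). So the rate is $\tilde\Theta(n^{-1/2})$ in every box when $\rho>1-p_c$. For a line with two parents per site, $1-p_c$ is numerically about $0.29$.

For a general radius, take $H=n$ and a box of polynomial size containing all ancestors of a last-layer site. A cluster reaching layer 1 has at least $n$ sites, so $M(\varepsilon_n)$ equals its value $M_\infty(\varepsilon_n)$ on the infinite lattice. The minimax risk is therefore $M_\infty(\varepsilon_n)$ up to powers of $\log n$. When $\rho<1-p_c$, it is $\Omega(1/\log n)$. When $\rho=1-p_c$, finding the learning exponent is equivalent to finding the critical exponent of the magnetization.

### 6.3 Limitations

The bounds in Theorem 4.2 differ by logarithmic factors, and we have not optimized their dependence on $\rho$ and $k$. The graph is assumed known and the alphabet finite. Theorem 3.5 also covers Hellinger and reverse-KL balls with some $p<1$, but KL and $\chi^2$ balls only with $p=1$. Our lower bounds concern TV alone.

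## A Proofs for Coverage and the Upper Bound

### A.1 Proof of Proposition 3.4

Let $P_i$ be the nominal law of $s_1[i]$ under the first action of $\pi^\star$. Fix two distinct symbols $o_0,o_1$, and let $Q_i^j$ be the mixture of $P_i$ and the point mass at $o_j$ with weights $1-\rho$ and $\rho$. Put
$$g_i(o)^2=\tfrac12\big(Q_i^0(o)^2+Q_i^1(o)^2\big)=\Big(\tfrac{Q_i^0(o)+Q_i^1(o)}2\Big)^2+\Big(\tfrac{Q_i^0(o)-Q_i^1(o)}2\Big)^2 .$$
The triangle inequality in $\mathbb R^2$ gives $\sum_og_i(o)\ge\sqrt{1+\rho^2}$.

Let $\mu$ be the law of $s_1$ in the data. Average over the $2^d$ admissible laws $\bigotimes_iQ_i^{j_i}$ and apply Cauchy–Schwarz:
$$C^\star\ge\sum_s\frac{\prod_ig_i(s[i])^2}{\mu(s)}\ge\Big(\sum_s\prod_ig_i(s[i])\Big)^2\ge(1+\rho^2)^d.\qquad\blacksquare$$

### A.2 A Coupling of Two Systems

Let $\Psi,\Psi'$ be systems. Suppose each set $\Psi_v(x)$ has an *anchor* $P_v(x)$, meaning that $pP_v(x)+(1-p)Q\in\Psi_v(x)$ for all $Q$. By Assumption 2.1, both $\Phi^\star$ and $\widehat\Psi$ have anchors.

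Fix a policy $\pi$, a step $h_0$, and states $s_{h_0},s'_{h_0}$, taken equal if $h_0=0$. Call the sites of layer $h_0$ where these states differ *defects*.

At each step $h>h_0$, draw $a_h\sim\pi_h(\cdot|s_{h-1})$. Let $(Q'_v)$ attain the minimum in $(\mathcal T_{h,\Psi'}V^\star_{h,\Psi'})(s'_{h-1},a_h)$. Treat the sites $v$ of layer $h$ independently. Open $v$ with probability $p$ using a fresh coin, write $x=x_v(s_{h-1},a_h)$, and proceed as follows.

- **The states agree on $\mathrm{pa}(v)$.** Let $Q_v$ be a point of $\Psi_v(x)$ nearest to $Q'_v$ in TV. Draw $(s_v,s'_v)$ from a maximal coupling of $Q_v$ and $Q'_v$, independently of the coin. Call $v$ a *defect* if $s_v\ne s'_v$.
- **The states disagree on $\mathrm{pa}(v)$.** Draw $s'_v\sim Q'_v$ independently of the coin. If $v$ is closed, set $s_v=s'_v$. If $v$ is open, draw $s_v\sim P_v(x)$.

**Lemma A.1.** Given the past and $a_h$, the law of $s_h$ is a product with factors in $\Psi_v(x_v(s_{h-1},a_h))$. Moreover,
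$$V^\pi_{h_0,\Psi}(s_{h_0})-V^\star_{h_0,\Psi'}(s'_{h_0})\le\sum_{u\text{ after layer }h_0}w_u\Pr[\mathcal B_u\text{ contains a defect}].$$

*Proof.* The law of $s_v$ is $Q_v$ in the first case and $pP_v(x)+(1-p)Q'_v$ in the second. This proves the first claim. The law of $s'_h$ is $\bigotimes_vQ'_v$. Backward induction in (1) therefore gives
$$\mathbb E\sum_{h>h_0}R_h(a_h,s_h)\ge V^\pi_{h_0,\Psi}(s_{h_0}),\qquad\mathbb E\sum_{h>h_0}R_h(a_h,s'_h)\le V^\star_{h_0,\Psi'}(s'_{h_0}).$$
The second inequality holds however the actions are chosen, because $Q'$ is a minimizer for the action played. By Assumption 2.2, the two expectations differ by at most $\sum_uw_u\Pr[s_u\ne s'_u]$.

A disagreeing site that is not a defect is open and has a disagreeing parent. Following such parents backward from $u$ reaches a defect in $\mathcal B_u$. $\blacksquare$

### A.3 Proof of Theorem 3.5

Write $\widehat V_h=V^\star_{h,\widehat\Psi}$ and $\delta=\sqrt{C\cdot\mathrm{Err}}$. By continuity of $M$, we may assume $\delta>0$.

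**Step 1: the pessimistic value is not too small.** Fix the data. Apply Lemma A.1 with $\Psi=\Phi^\star$, $\Psi'=\widehat\Psi$, $\pi=\pi^\star$ and $h_0=0$.

A defect requires the two contexts to coincide. Hence site $v$ in layer $h$ is a defect with probability at most $\mathbb E\,e_v(x_v(s_{h-1},a_h))$.

The laws driving $(s_h)$ depend on the history. However, with $\pi^\star$ fixed, maximizing this expectation over such laws is a finite-horizon MDP for the adversary. By backward induction, a $\Phi^\star$-kernel attains the maximum. Cauchy–Schwarz and Assumption 3.3 now give
$$\Pr[v\text{ is a defect}]\le\delta_v:=\Big(C\sum_x\mu_v(x)e_v(x)^2\Big)^{1/2}.$$

Let $L=\lfloor1/\delta\rfloor$. List $\mathcal B_u$ by decreasing layer, breaking ties by index, and let $\mathcal B_u^L$ consist of its first $\min\{L,|\mathcal B_u|\}$ elements. Whether a site belongs to $\mathcal B_u$ depends only on coins in later layers. So the event $\{v\in\mathcal B_u^L\}$ depends only on coins in layers after that of $v$, and is independent of whether $v$ is a defect. Thus
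$$\Pr[\mathcal B_u\text{ contains a defect}]\le\Pr[|\mathcal B_u|>L]+\sum_v\delta_v\Pr[v\in\mathcal B_u^L].$$

Average over the data, using $\mathbb E\delta_v\le\delta$. The right side becomes at most
$$\mathbb E\big[\mathbf 1\{|\mathcal B_u|>L\}+\delta\min\{|\mathcal B_u|,L\}\big]\le2\,\mathbb E\min\{1,\delta|\mathcal B_u|\}.$$
Since $\sum_uw_u\le1$,
$$\mathbb E\big[V^\star_{0,\Phi^\star}(s_0)-\widehat V_0(s_0)\big]\le2M(\delta).\tag{3}$$

**Step 2: the influence of one site.** Let $\tau_v=\sum_uw_u\Pr[v\in\mathcal B_u]$, so that $\sum_v\tau_v\le\chi$. Suppose $s,s'$ differ only at a site $v$ of layer $h$. Apply Lemma A.1 from these states with $\Psi=\Psi'=\widehat\Psi$ and $\pi=\hat\pi$. The only defect is $v$. Adding the term $w_v$ for the current reward, and using symmetry, we get
$$\big|R_h(a,s)+\widehat V_h(s)-R_h(a,s')-\widehat V_h(s')\big|\le\tau_v.\tag{4}$$

**Step 3: the pessimistic value is nearly a lower bound.** Call $v$ *bad* if the event in Condition 3.1 fails. At every other site, $\Phi_v^\star(x)\subseteq\widehat\Psi_v(x)$ for all $x$.

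Take a minimizer of $(\mathcal T_{h,\Phi^\star}\widehat V_h)(s,a)$, and replace its factors at bad sites by elements of the corresponding sets of $\widehat\Psi$. By (4), each replacement changes the expectation by at most $\tau_v$. Therefore
$$\mathcal T_{h,\Phi^\star}\widehat V_h\ge\mathcal T_{h,\widehat\Psi}\widehat V_h-\sum_{v\text{ bad in layer }h}\tau_v .$$
Since $\hat\pi$ is greedy for $\widehat V$, backward induction gives $V^{\hat\pi}_{0,\Phi^\star}(s_0)\ge\widehat V_0(s_0)-\sum_{v\text{ bad}}\tau_v$. The last sum has expectation at most $\beta\chi$. Together with (3), this proves the theorem. $\blacksquare$

### A.4 Proof of Proposition 4.1

Fix $v$ and $x$, and write $P^\star=P_v^\star(\cdot|x)$. Given the count $j\ge1$, the empirical law $\widehat P$ comes from $j$ independent draws of $P^\star$. Hoeffding's inequality, applied to each subset of $\mathcal O$, gives
$$\Pr\big[D_{\rm TV}(\widehat P,P^\star)>\sqrt{\iota/(2j)}\big]\le2^me^{-\iota}\le1/(K\chi n).$$
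A union bound over contexts gives Condition 3.1.

Suppose $D_{\rm TV}(P,P^\star)\le\gamma$ and $Q\in\Phi(P)$. Then $P^\star+\frac\rho{\rho+\gamma}(Q-P^\star)$ lies in $\Phi(P^\star)$ and is within $\gamma$ of $Q$. Hence $e_v(x)\le D_{\rm TV}(\widehat P,P^\star)+\sqrt{\iota/(2j)}$.

Since $\mathbb E[D_{\rm TV}(\widehat P,P^\star)^2\mid j]\le m/(4j)$, we obtain $\mathbb E[e_v(x)^2\mid j]\le4\iota/(j+1)$. This also holds for $j=0$. The count is binomial, so $\mu_v(x)\,\mathbb E\frac1{j+1}\le1/n$. Summing over $x$ gives Condition 3.2.

Finally, $\beta\chi=1/n\le\min\{1,\delta_n\}\le M(\delta_n)$. $\blacksquare$

## B Proof of the Lower Bound (Theorem 4.2)

Let $Z_u$ be the number of open sites in $\mathcal B_u$. The event $\{v\in\mathcal B_u\}$ is independent of the coin at $v$, so $\mathbb EZ_u=p\chi_u$. Put $\lambda_0=\frac12\sqrt{\rho/C_0}\,\varepsilon_n\le\frac12$.

### B.1 The Hard Instances

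**Lemma B.1.** For every site $u$ and every $\lambda\in(0,\lambda_0]$,
$$\mathfrak R_n(G)\ge\mathbb E\big[e^{-3\lambda Z_u/4}-e^{-\lambda Z_u}\big].$$

*Proof.* Let $t=1-e^{-\lambda}\le\lambda$, $\mathcal O=\{0,1\}$, $\mathcal A=\{\bot,0,1\}^d$ and $\alpha_{(h,i)}(a)=a[i]$. The total reward is $s_u$. Each site $v=(h,i)$ has a hidden bit $\sigma_v$, and these bits are independent and uniform. The table gives $\Pr[s_v=1]$ under the nominal model and under one admissible kernel, which we call the *lowering kernel*.

| Context | Nominal | Lowering |
|---|---|---|
| $a[i]=\bot$ | $0$ | $0$ |
| $a[i]\ne\bot$, some parent equals 1 | $1$ | $p$ |
| $a[i]\ne\bot$, no parent equals 1 | $\rho+pt\,\mathbf 1\{a[i]=\sigma_v\}$ | $pt\,\mathbf 1\{a[i]=\sigma_v\}$ |

Realize the lowering kernel with the percolation coins and independent variables $\xi_v\sim\mathrm{Ber}(t)$. Call $v$ a *seed* if $\xi_v=1$ and $a_h[i]=\sigma_v$. Set $s_v=1$ exactly when $v$ is open, $a_h[i]\ne\bot$, and either $v$ is a seed or some parent equals 1. Then $s_u=1$ requires an open seed in $\mathcal B_u$. If $\bot$ is never played, this is also sufficient.

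**Coverage.** With probability $\kappa=C_0/C$, the behavior policy draws all local actions of the episode uniformly and independently. Otherwise it always plays $\bot$. In the first case, given the previous state, the sites of a layer are independent and take each value with probability at least $\rho/3$. So every context has probability at least $\kappa(\rho/3)^k/3=1/C$. This implies Assumption 3.3.

**The optimal value.** Consider the policy $a_h[i]=\sigma_{(h,i)}$. Every admissible kernel gives probabilities at least those in the lowering column, and that column is nondecreasing in the parents. By monotone coupling, the lowering kernel is worst for this policy. Hence
$$V^\star_{0,\Phi^\star}(s_0)\ge1-\mathbb E(1-t)^{Z_u}=1-\mathbb Ee^{-\lambda Z_u}.\tag{5}$$

**The information in the data.** Flipping $\sigma_v$ interchanges $\mathrm{Ber}(\rho)$ and $\mathrm{Ber}(\rho+pt)$ in two contexts of $v$, whose total probability is at most $\kappa$. Since $t\le1/2$, the KL divergence between these two laws is at most $2t^2/\rho$ in either direction. For any values of the other bits, the two laws of the dataset therefore have KL divergence at most $2n\kappa t^2/\rho\le1/2$. By Pinsker's inequality, their TV distance is at most $1/2$.

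Let $q_v=\max_{j\in\{0,1\}}\Pr[\sigma_v=j\mid\text{data}]$. It follows that $\mathbb Eq_v\le3/4$. The likelihood factors over sites, so the hidden bits are independent given the data.

**The learner's value.** Run $\hat\pi$ under the lowering kernel. Condition on the data, on $\hat\pi$ and on all percolation coins. The variables $(\sigma_v,\xi_v)$ of layer $h$ affect nothing before $s_h$ is drawn. So, given also the past and $a_h$, the sites of that layer are seeds independently, with probabilities at most $tq_v$.

Multiplying over layers, the probability that $\mathcal B_u$ has no open seed is at least
$$\prod_{v\in\mathcal B_u\text{ open}}(1-tq_v)\ge\exp\Big(-\lambda\sum_{v\in\mathcal B_u\text{ open}}q_v\Big).$$
Here we used $1-tq\ge(1-t)^q$ for $q\in[0,1]$. The data are independent of the coins, so by Jensen's inequality the average of the right side over the data is at least $e^{-3\lambda Z_u/4}$.

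Thus the robust value of $\hat\pi$, averaged over $\sigma$ and the data, is at most $1-\mathbb Ee^{-3\lambda Z_u/4}$. Subtracting this from (5) proves the lemma. $\blacksquare$

### B.2 The First Term

Let $u$ attain $M(\lambda_0)$. Write $Z=Z_u$ and $f(\lambda)=1-\mathbb Ee^{-\lambda Z}$. Lemma B.1 says that $\mathfrak R_n(G)\ge f(\lambda)-f(3\lambda/4)$ for $\lambda\le\lambda_0$. Since $Z\le N$,
$$f(\lambda)\le\lambda\,\mathbb EZ,\qquad f(\lambda_0)\ge\tfrac12\mathbb E\min\{1,\lambda_0Z\}\ge\frac{\lambda_0\mathbb EZ}{2N}.$$
For $J=\lceil\log_{4/3}(4N)\rceil$, these give $f((3/4)^J\lambda_0)\le f(\lambda_0)/2$. Telescoping over $J$ scales yields $\mathfrak R_n(G)\ge f(\lambda_0)/(2J)$.

Every site of $\mathcal B_u\setminus\{u\}$ is a parent of an open site of $\mathcal B_u$, so $|\mathcal B_u|\le1+kZ$. Also, $Z\ge1$ with probability $p$. Hence
$$M(\lambda_0)\le\lambda_0+k\,\mathbb E\min\{1,\lambda_0Z\}\le2(k+1/p)f(\lambda_0).$$
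Since $M(\lambda_0)\ge cM(\varepsilon_n)$, the first term of the lower bound follows.

### B.3 The Second Term

For any site $u$ and $Z=Z_u$, we have $e^{-3\lambda Z/4}-e^{-\lambda Z}\ge\frac{\lambda Z}4e^{-\lambda Z}$. Jensen's inequality under the size-biased law of $Z$ gives
$$\mathbb E[Ze^{-\lambda Z}]\ge\mathbb EZ\cdot\exp\big(-\lambda\,\mathbb EZ^2/\mathbb EZ\big).\tag{6}$$
Taking $\lambda=\min\{\lambda_0,\mathbb EZ/\mathbb EZ^2\}$ in Lemma B.1 yields
$$\mathfrak R_n(G)\ge\frac1{4e}\min\Big\{\lambda_0\mathbb EZ_u,\ \frac{(\mathbb EZ_u)^2}{\mathbb EZ_u^2}\Big\}.\tag{7}$$

We bound the second moment by the tree-graph argument. Let $A_{v,z}$ be the event that some path from $v$ to $z$ is open at every site other than $z$. Then $\sum_v\Pr[A_{v,z}]=\mathbb EZ_z/p=\chi_z$.

If $v,v'$ are open sites of $\mathcal B_u$, choose open paths from both to $u$, and let $z$ be their earliest common site. The events $A_{v,z}$, $A_{v',z}$ and $\{z\in\mathcal B_u,\ z\text{ open}\}$ then have disjoint witnesses. The BK inequality gives
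$$\mathbb EZ_u^2\le\sum_z\Pr[z\in\mathcal B_u,\ z\text{ open}]\,\chi_z^2.\tag{8}$$

Let $T=\min\{\chi,\lambda_0^{-1/2}\}\ge1$, and choose $u$ with $\chi_u\ge T$ in the earliest possible layer. All sites $z$ in earlier layers have $\chi_z<T$, so $\chi_u\le1+kT\le(k+1)T$. By (8), $\mathbb EZ_u^2\le(k+1)^2T^2\,\mathbb EZ_u$. Since $T^{-2}\ge\lambda_0$ and $\mathbb EZ_u\ge pT$, inequality (7) gives
$$\mathfrak R_n(G)\ge\frac{pT\lambda_0}{4e(k+1)^2}\ge c\min\{\chi\varepsilon_n,\sqrt{\varepsilon_n}\}.\qquad\blacksquare$$

## C Proofs for the Phase Transition

### C.1 Proof of Corollary 4.3

Counting paths gives $\chi\le\sum_{j<H}(kp)^j$. In the de Bruijn graph, the ancestors of each site form a complete $k$-ary tree, so equality holds.

**Part 1.** Here $\chi\le1/(1-kp)$. Apply Theorem 4.2 with $M(t)\le\chi t$.

**Part 2.** Here $\chi\le H$, with equality for the de Bruijn graph. This gives the lower bound. The upper bound follows once we show that
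$$M(t)\le2\sqrt{2t}\quad\text{whenever }kp\le1.\tag{9}$$

We may assume $t\le1$. Mark each site independently with probability $t$. Let $y_u$ be the probability that $\mathcal B_u$ contains a mark, and let $y=\max_uy_u$. Then $y\ge M(t)/2$.

If $\mathcal B_u$ contains a mark, then either $u$ is marked, or $u$ is open and the cluster of some parent contains a mark. By Harris's inequality,
$$y\le t+\frac{1-(1-y)^k}k\le t+y-\frac{y^2}2 .$$
The last step holds because $(1-(1-y)^k)/k=\frac yk\sum_{j<k}(1-y)^j$ is nonincreasing in $k$. Hence $y\le\sqrt{2t}$, which proves (9).

**Part 3.** Here $\chi\asymp(kp)^{H-1}=d^\theta$, which gives the upper bound.

Let $u$ be in the last layer. Each ancestor $z$ at distance $j$ has $\chi_z\le\chi(kp)^{-j}$. The expected number of open sites of $\mathcal B_u$ at that distance is $p(kp)^j$. By (8),
$$\mathbb EZ_u^2\le p\chi^2\frac{kp}{kp-1}.\tag{10}$$
Thus $(\mathbb EZ_u)^2/\mathbb EZ_u^2\ge p-1/k$, and (7) gives the lower bound. $\blacksquare$

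### C.2 Proof of Proposition 4.4

Estimate each local law by $\widetilde P(o)=(j_o+1)/(j+m)$, where $j_o$ counts outcome $o$ among the $j$ observations. Since $P^\star(o)\,\mathbb E[1/(j_o+1)\mid j]\le1/(j+1)$,
$$\mathbb E\,D_{\rm KL}(P^\star\|\widetilde P)\le\mathbb E\sum_o\frac{P^\star(o)^2}{\widetilde P(o)}-1\le\mathbb E\frac{m-1}{j+1}\le\frac{mC}n .$$
Let $\Lambda$ be the sum of these divergences over all sites and contexts, so that $\mathbb E\Lambda\le NKmC/n$. By the chain rule and Pinsker's inequality, the value of every policy is estimated within $\sqrt{\Lambda/2}$. The optimal policy of the estimated model therefore loses at most $\sqrt{2\Lambda}$. Jensen's inequality completes the proof. $\blacksquare$

## D Proof of the Computational Threshold (Theorem 5.2)

### D.1 The Algorithm

We combine Algorithm 1 with a random partition, in the manner of Baker (1994). Draw the partition with parameter $\ell$. Call a site *cut* if it has a parent outside its block. At cut sites, set $\widehat{\mathcal P}_v(x)=\Delta(\mathcal O)$ for all $x$. At the other sites, use the sets of Section 4.1, or $\{P_v^\star(\cdot|x)\}$ if the model is known.

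In Step 1 of Appendix A.3, take $\delta_v=1$ at cut sites. Then $\mathbb E\delta_v\le\delta_n+1/\ell$, and the rest of that proof is unchanged. By (9),
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le3M(\delta_n+1/\ell)\le3M(\delta_n)+6\sqrt{2/\ell}.$$
If the model is known, only cut sites can be defects. The bound then holds with $\delta_n=0$ and needs no coverage. Choose $\ell=\lceil72/\epsilon^2\rceil$.

The set $\widehat\Psi_v$ at a cut site does not depend on its parents, and every other site reads only its own block. Actions form a product and rewards are additive. By backward induction, $\widehat V_h$ is therefore a sum over blocks, and both the minimum and the maximum in (1) separate across blocks.

Each block has at most $b^\ell$ sites. Its inner problem is multilinear over a product of TV balls, which are polytopes, so it is solved by enumerating vertices. Each block thus costs $O(1)$ operations. Reading the data costs $O(nN)$.

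### D.2 Hardness

There is $\epsilon_1>0$ such that approximating MAX-CUT on cubic graphs within a factor $1-\epsilon_1$ is NP-hard (Alimonti and Kann, 2000). We reduce from this problem, restoring signals by redundancy as in von Neumann (1956).

**Wires.** Since $kp>1$, we can fix $r$ with $p(kp)^r>1$. Let $W_0$ be a single site, serving as both source and sink. To form $W_{j+1}$, let a new source feed the sources of $k^r$ disjoint copies of $W_j$. Merge their sinks through $r$ further layers forming a complete $k$-ary tree. Its root is the new sink. Then $|W_j|\le(3k^r)^j$.

Let $y_j$ be the probability that an open path crosses $W_j$, and let $g(y)=p(1-(1-y)^k)$. Then $y_0=p$ and $y_{j+1}=p\,g^{\circ r}(y_j)$. This map is increasing and has slope $p(kp)^r>1$ at zero. Hence it sends some $y_*\in(0,p]$ to a value at least $y_*$, and $y_j\ge y_*$ for all $j$.

**The instance.** Take a cubic graph with edge set $E$, and let $L=\lceil\log_2|E|\rceil$. The symbols are the subsets of $\{0,1\}$.

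- Layer 1 has one site per vertex, with nominal value $\{a[i]\}$ for $a[i]\in\{0,1\}$.
- Each vertex site feeds one copy of $W_L$ per incident edge.
- Each edge has a final site whose parents are the sinks of its two wires. It pays $1/|E|$ if its value is $\{0,1\}$.

Every site after layer 1 nominally takes the union of its parents' values. Pad the layers with isolated sites. The instance has polynomial size.

Dynamics and rewards are monotone under inclusion, and every admissible kernel keeps each nominal value with probability at least $p$. By monotone coupling, the worst kernel replaces each value by $\emptyset$ with probability $\rho$. A policy with first action $a$ therefore has robust value $p^3y_L^2\,\mathrm{cut}(a)/|E|$.

The maximum cut has at least $|E|/2$ edges. So, for $\epsilon=\epsilon_1p^3y_*^2/2$, the first action of an $\epsilon$-optimal policy is a $(1-\epsilon_1)$-approximate maximum cut.

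**Decomposability.** Divide the layers into slabs of $\ell$ consecutive layers with a uniformly random offset. Take the connected components of the slabs as blocks. Each site is cut with probability at most $1/\ell$. Call the layer containing the copies of $W_0$ the middle layer. There are three cases.

- If a slab misses the middle layer, its components are trees of bounded degree and height less than $\ell$.
- If it contains the middle layer and $\ell\le L$, each nontrivial component lies in one copy of $W_\ell$.
- If $\ell>L$, the whole construction before padding has at most $4(6k^r)^L$ sites.

In each case blocks have size at most $b^\ell$, for some $b$ depending only on $\rho$ and $k$. $\blacksquare$

## E Proof of Proposition 6.1

We use priors with matching moments, as in Lepski et al. (1999). Fix an integer $r>1/(\theta-\theta')$, a site $u$ in the last layer, and $t=(kp)^{-(H-1)}=d^{-\theta}$.

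**The instances.** Action 0 sets every site to 0. Under action 1, site $(1,i)$ equals 1 with probability $\rho+ptz_i$, where $z_i\in\{1,0,\dots,1-r\}$ is unknown. A later site equals 1 with probability 1 if some parent does, and with probability $\rho$ otherwise.

The behavior policy is uniform. Playing 0 and then 1 produces a layer of independent $\mathrm{Ber}(\rho)$ sites, and layer 1 has parameters near $\rho$ under action 1. So $\mu_v(x)\ge c$ for large $d$.

Let $F(z)$ be the robust probability that $s_u=1$ when action 1 is always played. As in Appendix B.1, the worst kernel lowers every probability by $\rho$, stopping at zero. Seeds then occur only at sites $(1,i)$ with $z_i=1$, each with probability $t$.

**The priors.** Let the $1-z_i$ be independent $\mathrm{Bin}(r,1/2)$ variables, conditioned to be odd under prior $\nu_0$ and even under prior $\nu_1$. Under $\nu_0$, $F=0$. Put $\bar F=\mathbb E_{\nu_1}F$.

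Let $Y\le Z_u$ count the open layer-1 sites of $\mathcal B_u$. Then $\mathbb EY=p/t$, and $\mathbb EY^2\le c'/t^2$ by (10). With $\lambda=2^{1-r}t$, inequality (6) applied to $Y$ shows that
$$\bar F=1-\mathbb E(1-\lambda)^Y\ge\mathbb E[\lambda Ye^{-\lambda Y}]$$
is at least a positive constant depending only on $\rho,k,r$. Changing one $z_i$ changes $F$ by at most $tp^H\le1/d$. The Efron–Stein inequality then gives $\mathrm{Var}_{\nu_1}F\le1/d$.

**Indistinguishability.** Only the transitions into layer 1 depend on $z$. Given the first actions, each of its sites supplies $j\le n$ Bernoulli observations.

For one site, the two mixture laws differ by $2^{1-r}$ times an $r$-th finite difference, with step $pt$, of the map $y\mapsto\mathrm{Ber}(y)^{\otimes j}$. The $r$-th derivative of this map has $\ell_1$ norm at most $(2n)^r$. So the two mixtures are within $(nt)^r$ in TV. The two laws of the dataset are therefore within $d(nt)^r\le d^{1-r(\theta-\theta')}=o(1)$.

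**The loss.** Let the total reward be $s_u/2+(\bar F/4)\mathbf 1\{a_1=0\}$. The best robust value is $F(z)/2$ after first action 1, and $\bar F/4$ after first action 0. If the learned policy plays $a_1=1$ with probability $\zeta$, its two Bayes risks sum to at least
$$\frac{\bar F}4\mathbb E_{\nu_0}\zeta+\mathbb E_{\nu_1}\Big[(1-\zeta)\Big(\frac F2-\frac{\bar F}4\Big)\Big]\ge\frac{\bar F}4(1-o(1))-\frac1{2\sqrt d}.$$
For large $d$, one of them is at least $\bar F/10$. $\blacksquare$
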